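# All-or-nothing optimal spread on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold cascades are a standard description of cooperative spreading on networks. When seeds have a cost and active nodes yield a revenue, message-passing computations indicate that the optimal cascade collapses abruptly as the cost is raised. Here we prove this and determine the form of the collapse. On a random $K$-regular graph with $K\ge4$, threshold $2\le\theta\le K-1$ and no time limit, with high probability every partial cascade uses strictly more seeds per active node than the cheapest complete one. For uniform positive costs and revenues, the optimum therefore activates every node or none. Up to a subextensive energy, one of these two choices remains optimal for every monotone rule on homogeneous random networks, including weighted and directed ones. We also show that a first-order transition occurs at every positive temperature and revenue, provided that the time limit is large enough and the cost may take either sign. This holds on any locally sparse network of bounded degree, homogeneous or not, in which no node can be blocked by a single neighbor and complete activation needs a positive density of seeds.

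## I. Introduction

Many collective phenomena, from the adoption of innovations to the loss of order in dilute magnets, are modeled by irreversible processes in which a node becomes active once enough of its neighbors are [1, 2]. On random graphs, the evolution from random initial conditions is well understood. Much less is known when the initial condition is optimized, since the relevant trajectories are then exponentially rare.

Altarelli, Braunstein, Dall'Asta and Zecchina [3] posed this problem as the minimization of an energy, the cost of the seeds minus the revenue of the active nodes, and attacked it by message passing. On random regular graphs their solutions jump as the cost is varied. On the Epinions network, the optimized cascade drops from a large part of the graph to almost nothing, which they attribute to a lack of concavity of the spread as a function of the cost. A companion study [4] found a line of first-order transitions ending at a tricritical point.

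These findings rest on the replica symmetric approximation, which is in general not expected to hold at the optimum [5]. They leave open a basic question: can a campaign of intermediate size ever be the best one? One might expect so, because a partial cascade can select the most favorable of exponentially many regions and skip the nodes that are expensive to reach.

In the present work we show that on homogeneous random networks this freedom brings no advantage. Let $\rho_0$ be the density of seeds, $\rho_T$ the density of active nodes at time $T$, and $\rho^*$ the least density of seeds that eventually activates the whole graph. We prove that, with high probability, every seed set satisfies
$$\rho_0\ \ge\ \rho^*\rho_T+\delta\,\rho_T(1-\rho_T)-o(1).$$
Here $\delta\ge0$ for every monotone rule, and $\delta>0$ when a single neighbor can neither activate nor block a node (Theorem 1). For $K$-regular graphs with $K\ge4$, $2\le\theta\le K-1$ and $T=\infty$, the conclusion is exact: for uniform positive costs and revenues, the only possible ground states are the empty set and the smallest sets that activate every node (Theorem 2).

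A second argument, which does not need homogeneity, treats finite temperature. On the sparse networks described in the abstract, any positive revenue produces a first-order transition once $T$ is large (Theorem 3). This includes random regular graphs with $\theta=K-1\ge2$, where the unbiased dynamics has a continuous transition. No proof requires the value of $\rho^*$ or any assumption on replica symmetry.

Section II reviews earlier work and defines the problem. Section III develops the two operations on which the proofs rest, the superposition and the completion of cascades. Section IV contains the results, and the Appendix collects standard estimates.

## II. The Spread Maximization Problem

### A. Related Work

Kempe, Kleinberg and Tardos [6] showed that the expected spread is submodular when thresholds are uniformly random, so that additional seeds bring diminishing returns. Deterministic thresholds lack this property. Their behavior on random regular graphs under random seeding was determined by Balogh and Pittel [7].

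Most work on optimal seeding of random graphs concerns complete activation. Guggiola and Semerjian [5] computed cavity predictions for $\rho^*$ on random regular graphs. Exact values are known in special cases, such as $K=3$, $\theta=2$ [8] and $\theta=K\ge20$ [9]. Bounds for large degree appear in [10–12]. These results do not compare complete cascades with partial ones.

Closest in spirit is a theorem of Schoenebeck, Tao and Yu [13]: in hierarchical block models, under mild assumptions, a bounded number of seeds is best placed in a single community. Here the degree is bounded, the number of seeds is extensive, and the seeds are adapted to the realized graph.

Several ideas used below have precedents. On vertex-transitive graphs one can compare partial and global solutions by moving them with automorphisms; see [14] for independent sets. A random regular graph typically has no nontrivial automorphism, and we use a form of disorder chaos as a substitute. Perturbing the disorder to produce many good solutions is the strategy of Chatterjee [15], and the relation between noise and influences goes back to Benjamini, Kalai and Schramm [16]. Chen and Panchenko [17] proved chaos for some diluted models at large connectivity. The fragmentation of small sets in Lemma 6 follows Janson and Thomason [18]. The proof of Theorem 3 is a Peierls argument, with an encoding adapted to cascades.

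### B. Dynamics and energy

A network $G$ has a set $V$ of $N$ nodes. Each node carries at most $K$ half-edges, called *ports*, and the edges form a perfect matching of the ports. Loops and multiple edges are allowed. We write $e(W)$ for the number of edges with both ends in $W\subseteq V$.

The seeds $S$ are active at time $0$, and active nodes stay active. An inactive node becomes active at the next step if a monotone Boolean function of the states seen through its ports equals $1$. In the Linear Threshold model this condition is $\sum_j w_{ji}x_j\ge\theta_i$, where $x_j\in\{0,1\}$ is the state of neighbor $j$ and $w_{ji}\ge0$. We call a rule

- *cooperative* if activation requires at least two ports to see active nodes;
- *veto-free* if activation occurs whenever at most one port sees an inactive node.

With unit weights and degree $K$, both properties hold exactly when $2\le\theta\le K-1$.

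Let $A_T(S)$ be the active set at time $T\le\infty$, and let $A(S)=A_\infty(S)$. The map $A$ is increasing and $A(A(S))=A(S)$. Put $\rho_0=|S|/N$ and $\rho_T=|A_T(S)|/N$. As in [3], the energy and the Gibbs measure are
$$\mathscr E_T(S)=\sum_{i\in S}c_i-\sum_{i\in A_T(S)}r_i,\qquad \mu_T(S)=\frac{e^{-\beta\mathscr E_T(S)}}{Z_T}.$$
A *ground state* is a minimizer of $\mathscr E_T$. The set $S$ is *contagious* if $A(S)=V$. We define
$$m_G(n)=\min\{|S|:|A(S)|\ge n\},\qquad \rho^*=m_G(N)/N .$$

If all ports of the nodes outside a set $X$ have the same partners in $G$ and $G'$, induction on time gives
$$A^{G'}(S)\subseteq A^{G}(S\cup X).\tag{1}$$

### C. Network ensembles

A *homogeneous ensemble* is specified as follows. Every node has $K\ge3$ ports, divided into types in the same way at each node. Each type $\alpha$ has a partner type $\bar\alpha$ with the same number of ports, where $\bar{\bar\alpha}=\alpha$ and possibly $\bar\alpha=\alpha$. The network is uniform among the matchings that join ports of partner types. All nodes use the same monotone rule, which is symmetric in the ports of each type. We let $N\to\infty$ through the values for which such matchings exist, and write *w.h.p.* for "with probability tending to one".

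A single type gives the configuration model of $K$-regular graphs. It is simple with probability bounded away from zero, so statements that hold w.h.p. pass to the uniform simple $K$-regular graph [19]. Several types allow links of different weights. Two partner types, one with weight zero, give regular directed graphs.

Let $\nu(G)$ be the largest number of node-disjoint cycles in $G$. A sequence of networks with degrees at most $K$ is *locally sparse* if $\nu(G)=o(N)$ and, for every $\eta>0$, there is $a(\eta)\in(0,1)$ such that for large $N$
$$e(W)\le(1+\eta)|W|\qquad\text{whenever }|W|\le a(\eta)N.\tag{2}$$
For random networks we require that (2) hold w.h.p., with $a(\eta)$ deterministic, and that $\nu(G)/N\to0$ in probability. The following facts are proved in the Appendix.

**Lemma 1.**

1. *Homogeneous ensembles are locally sparse, and so is the configuration model with any degrees between $1$ and $K$.*
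2. *On locally sparse networks with cooperative rules, $\rho^*\ge\rho_-$ for large $N$, where $\rho_-=a(1/2)/5$.*
3. *In a homogeneous ensemble, w.h.p. $|m_G(n)-\mathbb E\,m_G(n)|\le N^{2/3}$ for all $n$.*

## III. Superposition and Completion of Cascades

Suppose that $sN$ seeds activate $uN$ nodes, and that the same graph carries many independently placed copies of this cascade. Launch the copies one after another, paying only for the seeds that are still inactive. Both the cost and the gain of a copy are then proportional to the fraction of nodes not yet reached. The whole graph is therefore covered with about $(s/u)N$ seeds.

Sections III A–C construct such copies in any homogeneous ensemble. Section III D shows that the last nodes can be activated much more cheaply, which makes the comparison strict.

### A. Rewiring the network

For ports $p,q$ of the same type, let $G^{pq}$ be the image of the matching $G$ under the transposition $(p\,q)$, with $G^{pp}=G$. This *switch* changes the partners of at most four ports. For a function $F$ of the network, put
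$$I_p(G)=\operatorname*{avg}_{q}\big(F(G^{pq})-F(G)\big)^2,\qquad \mathcal D(F)=\sum_p\mathbb E\,I_p(G),$$
where the average is over all ports of the type of $p$.

In the *rewiring process*, each port $p$ performs, at rate $1$, a switch with a uniform port of its type. The process is reversible for the uniform law, and its generator $\mathcal L$ satisfies $\mathcal D(F)=-2\,\mathbb E[F\mathcal LF]$. Write $P_t=e^{t\mathcal L}$. Since $2\lambda e^{-2\lambda t}\le1/t$ for $\lambda\ge0$, an expansion in eigenfunctions gives
$$\mathcal D(P_tf)\le \mathbb E[f^2]/t.\tag{3}$$

Let $\Gamma$ be the group of relabelings, that is, of the permutations of ports that preserve types and map nodes to nodes. Both the cascade dynamics and $P_t$ commute with $\Gamma$.

Two nodes can be exchanged by cutting out their neighborhoods at any chosen depth and reattaching each in place of the other. A function that distinguishes the two nodes must therefore be sensitive to switches at every depth.

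**Lemma 2.** *Let $i,i',j$ be distinct nodes. Suppose that $|F|\le1$ and that $F(\gamma G)=-F(G)$ for every $\gamma\in\Gamma$ that exchanges $i$ with $i'$ and fixes $j$. Then, for each fixed $L$ and uniformly in $F$,*
$$\mathbb E[F^2]\le\frac{3\,\mathcal D(F)}{L}+o(1).$$

*Proof.* For $0\le\ell\le L$, expose the partners of all ports of the nodes at distance less than $\ell$ from $\{i,i'\}$. Call this information $\mathcal F_\ell$. Let $\Omega_\ell$ be the event that the exposed edges form two disjoint trees, rooted at $i$ and $i'$, that avoid $j$. These events decrease with $\ell$. Only a bounded number of partners is exposed, so $\mathbb P(\Omega_L)=1-O(1/N)$.

Condition on an outcome of $\mathcal F_\ell$ in $\Omega_\ell$, and write $\|\cdot\|$ for the conditional $L^2$ norm. The conditional law is invariant under type-preserving permutations of the unexposed ports. Let $B_\ell$ be the set of unexposed ports of the two trees. They all belong to nodes at distance exactly $\ell$ from $\{i,i'\}$.

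By homogeneity, there is a type-preserving isomorphism between the two trees, including their ports. It is built outward from the roots: corresponding children are entered through ports of the same type, and their remaining ports can be paired by type. This isomorphism and its inverse define an involution $\gamma\in\Gamma$ that exchanges the trees and fixes all other ports. We choose it as a function of $\mathcal F_\ell$.

The involution splits $B_\ell$ into pairs $\{p_1,q_1\},\dots,\{p_b,q_b\}$. Since $\gamma$ maps the set of exposed edges to itself, $\gamma G$ is also obtained from $G$ by the $b$ commuting switches $(p_k\,q_k)$. Performing all of them thus reverses the sign of $F$.

Each orbit of these switches is parametrized by the cube $\{0,1\}^b$, on which $F$ has mean zero. The Poincaré inequality for the cube gives
$$\|F\|^2\le\frac14\sum_{k=1}^b\|F^{p_kq_k}-F\|^2,\qquad\text{where }F^{pq}(G)=F(G^{pq}).$$

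Let $z$ be an unexposed port of the same type as $p$ and $q$. If $z\notin\{p,q\}$, then $(p\,q)=(p\,z)(q\,z)(p\,z)$. Invariance and the triangle inequality yield
$$\|F^{pq}-F\|^2\le\big(2\|F^{pz}-F\|+\|F^{qz}-F\|\big)^2\le5\|F^{pz}-F\|^2+5\|F^{qz}-F\|^2,$$
and this is trivially true for $z\in\{p,q\}$. For large $N$, at least half of the ports of each type are unexposed. Averaging over $z$ therefore bounds the left side by $10\,\mathbb E[I_p+I_q\mid\mathcal F_\ell]$. It follows that
$$\mathbb E[F^2\mathbf 1_{\Omega_\ell}]\le\frac52\,\mathbb E\Big[\mathbf 1_{\Omega_\ell}\sum_{p\in B_\ell}I_p\Big].$$
For each $G$ the sets $B_\ell$ are disjoint. Summing over $\ell<L$ gives $L\,\mathbb E[F^2\mathbf 1_{\Omega_L}]\le\frac52\mathcal D(F)$. ∎

### B. Decorrelation of rewired solutions

An *equivariant assignment* associates with each network a random vector $x(G)\in[0,1]^V$, in such a way that relabeling $G$ relabels the law of $x(G)$. It may depend on the whole graph in an arbitrary way. We write $\bar x$ for the average of its coordinates.

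**Lemma 3.** *Fix $t>0$. Let $G'$ be obtained by rewiring $G$ for time $t$, and draw $x=x(G')$ from an equivariant assignment. Let $y\in[0,1]^V$ be conditionally independent of $x$ given $G$. Then, uniformly in the assignment and in $y$,*
$$\mathbb E\Big(\frac1N\sum_i x_iy_i-\bar x\,\bar y\Big)^2=o(1).$$

*Proof.* Let $C_{ij}(G)=\mathbb E[(x_i-\bar x)(x_j-\bar x)\mid G]$. Then $C_{ij}=P_tf_{ij}$, where $f_{ij}$ is the same quantity without rewiring and $|f_{ij}|\le1$.

For distinct $i,i',j$, equivariance shows that $F=(C_{ij}-C_{i'j})/2$ satisfies the hypothesis of Lemma 2. By (3), $\mathcal D(F)\le1/t$. Since $L$ is arbitrary, $\mathbb E|C_{ij}-C_{i'j}|=o(1)$.

We have $\sum_{i'}C_{i'j}=0$, so averaging over $i'$ gives $\mathbb E|C_{ij}|=o(1)$ for $i\ne j$. By conditional independence, the expectation in the statement equals
$$\frac1{N^2}\sum_{i,j}\mathbb E[y_iy_jC_{ij}(G)]\le\frac1{N^2}\sum_{i,j}\mathbb E|C_{ij}|=o(1).\qquad∎$$

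### C. Superposition of partial cascades

**Lemma 4.** *Fix an integer $k\ge1$ and $t>0$. For $1\le n\le N$, put $u=n/N$, $s=\mathbb E\,m_G(n)/N$ and $w=(1-u)^k$. One can construct random sets $\hat S,\hat W$, jointly with $G$, such that $A^G(\hat S)\supseteq V\setminus\hat W$ and, uniformly in $n$,*
$$\frac{\mathbb E|\hat S|}N\le\frac su(1-w)+4kKt+o(1),\qquad \mathbb E\Big|\frac{|\hat W|}N-w\Big|=o(1).$$

*Proof.* Given $G$, let $G_1,\dots,G_k$ be independent rewirings for time $t$. Each has the law of $G$. On $G_b$, choose $(S_b,U_b)$ uniformly among the pairs with
$$|S_b|=m_{G_b}(n),\qquad U_b\subseteq A^{G_b}(S_b),\qquad |U_b|=n,$$
using independent randomness for different $b$. The indicators of $S_b$ and $U_b$ are equivariant assignments.

Let $X$ be the set of nodes having a port whose partner in some $G_b$ differs from its partner in $G$. Each rewiring makes $KNt$ switches on average, so $\mathbb E|X|\le4kKNt$. Define $W_0=V$ and
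$$W_b=W_{b-1}\setminus U_b,\qquad \hat W=W_k,\qquad \hat S=X\cup\bigcup_{b=1}^k(S_b\cap W_{b-1}).$$

Suppose that $A^G(\hat S)$ contains $U_1,\dots,U_{b-1}$. It then contains all of $S_b$, as well as $X$. By (1) it contains $U_b$. Induction gives $A^G(\hat S)\supseteq V\setminus\hat W$.

Given $G$, the set $W_{b-1}$ is independent of $(S_b,U_b)$. Lemma 3 gives
$$|U_b\cap W_{b-1}|=u\,|W_{b-1}|+o(N),\qquad |S_b\cap W_{b-1}|=\frac{|S_b|}{N}\,|W_{b-1}|+o(N),$$
with errors measured in $L^2$. The first relation implies $|W_b|=(1-u)^bN+o(N)$. The second then gives $\mathbb E|S_b\cap W_{b-1}|=s(1-u)^{b-1}N+o(N)$, and we sum over $b$. ∎

Optimality of the sets $S_b$ plays no part in this construction. Any algorithm becomes equivariant if its input is first relabeled at random. Hence, if an algorithm w.h.p. activates a fixed fraction $u>0$ with seed density $s$, a bounded number of calls produces a contagious set $\hat S\cup\hat W$ of expected density at most $s/u+\varepsilon$, for any fixed $\varepsilon>0$.

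### D. Completion of a cascade

In the rest of this section the network is fixed, and the rules may vary from node to node. The next lemma completes a cascade with few seeds, in a way that can be undone with little information. We write $\binom{n}{\le k}=\sum_{j\le k}\binom nj$.

**Lemma 5.** *Suppose that all rules are veto-free. To every $S$, with inactive set $W=V\setminus A(S)$, one can associate $D\subseteq W$ such that $S\cup D$ is contagious and*
$$|D|\le e(W)-|W|+\nu(G).\tag{4}$$
*Moreover, among the sets $S$ with $|W|=n$ and $e(W)\le(1+\eta)n$, at most*
$$\binom{Kn}{\le\eta n}\binom{N}{\le\nu(G)}\tag{5}$$
*have any given completion $S\cup D$.*

*Proof.* Since the rules are veto-free, every final inactive set induces a graph of minimum degree at least $2$. Its excess $e(W)-|W|$ is nonnegative, and each of its components contains a cycle.

*Construction.* Add seeds $v_1,v_2,\dots$ one at a time until no node is inactive. Write $W_j=V\setminus A(S\cup\{v_1,\dots,v_j\})$, so that $W_0=W$. If possible, choose $v_j\in W_{j-1}$ so that it has a neighbor in the resulting set $W_j$, and call it *regular*. Otherwise choose any $v_j\in W_{j-1}$, and call it *exceptional*.

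In the second case, seeding any node of $W_{j-1}$ activates all its neighbors. By induction along paths, it activates its whole component in $W_{j-1}$. The components removed in this way are disjoint and each contains a cycle. There are therefore at most $\nu(G)$ exceptional seeds.

Let $Y=W_{j-1}\setminus W_j$, and let $b$ be the number of edges between $Y$ and $W_j$. Summing the degrees in $W_{j-1}$ of the nodes of $Y$ gives
$$2\big(e(W_{j-1})-e(W_j)\big)\ge2|Y|+b .$$
Thus the excess never increases. At a regular step $b\ge1$, so the excess, being an integer, drops by at least one. There are at most $e(W)-|W|$ regular seeds, which proves (4).

*Decoding.* We recover $S$ from $S^\circ=S\cup D$, the set of exceptional seeds, and a binary string. Start with $R$ equal to the set of exceptional seeds. As long as some unexamined node has a neighbor in $V\setminus A(S^\circ\setminus R)$, examine the smallest such node. The next bit of the string says whether it is a regular seed. If it is, add it to $R$.

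Throughout, $R\subseteq D$, so $V\setminus A(S^\circ\setminus R)\subseteq W$. At most $Kn$ nodes are examined. After padding with zeros, the string has length $Kn$ and at most $\eta n$ ones.

We claim that the procedure ends with $R=D$. Otherwise, let $v_j$ be the seed of largest index that is missing from $R$. It is regular, and $S^\circ\setminus R\subseteq S\cup\{v_1,\dots,v_j\}$. Hence $V\setminus A(S^\circ\setminus R)$ contains $W_j$, and with it a neighbor of $v_j$. Then $v_j$ must have been examined and added to $R$, a contradiction.

Thus $S=S^\circ\setminus R$. Counting the strings and the exceptional sets gives (5). ∎

### E. Finite time limit

**Lemma 6.** *On locally sparse networks, for every $\zeta>0$ there is $T_0$ such that, for large $N$, every $S$ has a superset $S^+$ with $|S^+\setminus S|\le\zeta N$ and $A_{T_0}(S^+)\supseteq A(S)$.*

*Proof.* Take an integer $\ell\ge3/\zeta$ and put $a=a(1/\ell)$. Order $A(S)\setminus S$ by activation time, and cut it into at most $3/a$ consecutive blocks of at most $aN$ nodes.

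Consider a component of a block with $h>\ell$ nodes. By (2), deleting at most $h/\ell+1\le2h/\ell$ nodes makes it a forest. Deleting at most $h/\ell$ further nodes leaves pieces of size at most $\ell$: root the trees, and repeatedly delete a deepest node whose subtree has more than $\ell$ nodes. Let $S^+$ consist of $S$ and all the deleted nodes.

Once the earlier blocks are active, the first inactive node of each piece has all its earlier neighbors active, so it activates at the next step. Each block therefore takes at most $\ell$ steps, and $T_0=\lceil3\ell/a\rceil$ suffices. ∎

## IV. Results

### A. Spread maximization on homogeneous networks

**Theorem 1.** *For every homogeneous ensemble there is $\delta\ge0$ such that, w.h.p., all seed sets and all $T\le\infty$ satisfy*
$$\rho_0\ge\rho^*\rho_T+\delta\,\rho_T(1-\rho_T)-o(1),\tag{6}$$
*with an error independent of the seed set and of $T$. If the rule is cooperative and veto-free, one can take $\delta>0$.*

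*Proof.* Put $\bar\rho=\mathbb E\rho^*$, $u=n/N$ and $s=\mathbb E\,m_G(n)/N$. Every seed set satisfies $|S|\ge m_G(|A_T(S)|)$. By Lemma 1, it suffices to prove that
$$s\ge\bar\rho\,u+\delta\,u(1-u)-o(1)\tag{7}$$
uniformly in $n$. Fix $\varepsilon>0$. For $u\le\varepsilon$ and $\delta\le1$, the right side is at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, we may assume $u\ge\varepsilon$.

For a general rule, choose $k$ with $(1-\varepsilon)^k\le\varepsilon$. The set $\hat S\cup\hat W$ of Lemma 4 is contagious, so
$$\bar\rho\le s/u+\varepsilon+4kKt+o(1).$$
Letting $N\to\infty$, then $t\to0$, and finally $\varepsilon\to0$ gives (7) with $\delta=0$.

Now let the rule be cooperative and veto-free. Put $\eta=\rho_-/2$ and $a=a(\eta)$. Let $k\ge1$ be the least integer with $w=(1-u)^k\le a/2$. It is bounded in terms of $\varepsilon$ and $a$, and by minimality
$$w\ge(1-u)\,a/2 .$$
W.h.p. $|\hat W|\le aN$, and the nodes left inactive by $\hat S$ lie in $\hat W$. By (2) and (4), at most $\eta|\hat W|+\nu(G)$ further seeds complete the cascade. Taking expectations, and letting $t\to0$ after $N\to\infty$, we obtain
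$$\bar\rho\le\frac su(1-w)+\eta w+o(1).$$
Since $1-w\ge1/2$ and $\bar\rho\ge\rho_--o(1)$, this gives
$$\frac su\ge\bar\rho+\frac{(\bar\rho-\eta)\,w}{1-w}-o(1)\ge\bar\rho+\frac{\rho_-a}{4}(1-u)-o(1).$$
This is (7) with $\delta=\rho_-a/4$. ∎

For $\delta>0$, inequality (6) establishes in these ensembles the lack of concavity observed in [3]. Asymptotically, the best spread for a seed density between $0$ and $\rho^*$ lies strictly below the chord from $(0,0)$ to $(\rho^*,1)$. The consequences for the energy are as follows.

**Corollary.** *Consider a homogeneous ensemble with $c_i=c>0$ and $r_i=r>0$. Each of the following holds w.h.p.*

1. *For any monotone rule and fixed $c,r$,*
$$\min_S\mathscr E_\infty(S)=N\min\{0,\,c\rho^*-r\}+o(N).$$
2. *Let the rule be cooperative and veto-free, and fix $\varepsilon\in(0,1/2)$. For $T\ge T_0(\varepsilon)$ and all $c,r$, every ground state has $\rho_T<\varepsilon$ or $\rho_T>1-\varepsilon$. The first case holds if $r/c\le\rho^*-\varepsilon$, and the second if $r/c\ge\rho^*+\varepsilon$.*
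3. *For such a rule, let $r/c\le\rho^*+\delta/12$ and $\beta c\ge24/\delta$, with $\delta$ as in the proof above. For any $T$, the Metropolis chain that starts from $S=\emptyset$ and changes one seed at a time reaches no contagious set within $e^N$ steps.*

*Proof.* Put $\Delta=\rho^*-r/c$. By (6),
$$\frac{\mathscr E_T(S)}{cN}\ge\Delta\rho_T+\delta\rho_T(1-\rho_T)-o(1).$$
Comparison with the empty set and with a minimum contagious set proves the first statement.

By Lemma 6, the ground-state energy is at most $cN(\min\{0,\Delta\}+\zeta)$ for large $T$. A ground state therefore satisfies
$$\big(\Delta\rho_T-\min\{0,\Delta\}\big)+\delta\rho_T(1-\rho_T)\le2\zeta .$$
Both terms are nonnegative. Choosing $2\zeta<\min\{\varepsilon^2,\delta\varepsilon(1-\varepsilon)\}$ proves the second statement.

For the third, the chain must visit a set with $\lfloor\rho^*N/2\rfloor$ seeds. For such a set, (6) gives $\rho_T\le1/2+o(1)$. Moreover $\rho_0-\rho^*\rho_T\ge\delta/6$. This follows from (6) if $\rho_T\ge1/4$, and from $\rho^*\ge4\delta$ otherwise. Hence $\beta\mathscr E_T(S)\ge2N$.

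By stationarity, the probability of being at $S$ at a given time is at most $\mu_T(S)/\mu_T(\emptyset)\le e^{-2N}$. A union bound over at most $2^N$ sets and $e^N$ times completes the proof. ∎

For $r/c$ slightly above $\rho^*$ and large $T$, the empty state is thus metastable although complete activation is profitable. For $K=3$ and $\theta=2$ one has $\rho^*\to1/4$ [8], so at $T=\infty$ the jump occurs asymptotically at $c=4r$.

### B. Exact ground states on random regular graphs

For the threshold model on random regular graphs, the error terms can be removed.

**Theorem 2.** *Let $G$ be a uniform simple $K$-regular graph, with $K\ge4$, unit weights and integer threshold $2\le\theta\le K-1$. W.h.p., every nonempty $S$ that is not contagious satisfies*
$$|S|>\rho^*\,|A(S)|.\tag{8}$$
*Consequently, for $T=\infty$ and simultaneously for all uniform $c,r>0$, the ground states are the empty set if $r<c\rho^*$, the minimum contagious sets if $r>c\rho^*$, and exactly these two kinds if $r=c\rho^*$.*

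*Proof.* We recall the bound $\rho^*\le\theta/(K+1)$ of [20, 21]. It follows by ordering the nodes at random and seeding those with fewer than $\theta$ earlier neighbors.

We also have $(\theta-1)(K+1)>\theta^2$. For $\theta=2$ this is $K\ge4$, and for $\theta\ge3$ it follows from $K+1\ge\theta+2$. We can therefore choose $0<\eta\le1/6$ with
$$1-\frac{1+\eta}{\theta}>\frac{\theta}{K+1}.$$
Put $a=a(\eta)$, $U=A(S)$ and $W=V\setminus U$. If both $U$ and $W$ have more than $aN$ nodes, (8) follows from Theorem 1.

Suppose that $|U|\le aN$. Each node of $U\setminus S$ has at least $\theta$ neighbors that became active before it. Hence $\theta(|U|-|S|)\le e(U)\le(1+\eta)|U|$, and (8) follows from the choice of $\eta$.

Suppose finally that $0<|W|\le aN$. Every node of $W$ has at least $K-\theta+1$ neighbors in $W$. For $\theta\le K-2$ this contradicts (2), so $\theta=K-1$.

In this case the complement of a contagious set is a forest, because a cycle without seeds never activates. With $m=\rho^*N$, counting edges gives $KN/2\le Km+(N-m-1)$. Thus
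$$\rho^*>\frac{K-2}{2(K-1)}\ge\frac13 .$$
A component of $W$ has $h\ge3$ nodes, since $G$ is simple. By (2), it becomes a forest after the deletion of at most $1+\lfloor h/6\rfloor\le h/3$ nodes. Seeding the deleted nodes completes the cascade. Therefore
$$\rho^*N\le|S|+|W|/3<|S|+\rho^*|W|,$$
which is (8).

By (8), every partial cascade has energy strictly greater than $(c\rho^*-r)|A(S)|$, which is at least $N\min\{0,c\rho^*-r\}$. The description of the ground states follows. ∎

The benchmark ensemble of [3], with $K=5$ and $\theta=4$, is covered. Without a time limit, spread maximization on it reduces exactly to the minimum contagious set problem studied in [5].

Regularity alone would not be enough. Take $\theta=2$ on a disjoint union of copies of the $4$-regular graphs $K_{4,4}$ and $K_5$. Each copy needs two seeds. For $5/2<c/r<4$, the optimum activates exactly the copies of $K_{4,4}$.

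### C. Role of temperature

At zero revenue, the measure $\mu_T$ chooses the seeds independently. On random regular graphs with $\theta=K-1$, the final active density then approaches one continuously [2, 4]. The cavity calculation of [4], for $K=3$, $\theta=2$ and $T=20$, finds that the transition remains continuous up to a tricritical point at $\beta r\approx0.2$.

We show that such a regime can only be an effect of the time limit. Here the cost acts as a chemical potential, and may be negative.

**Theorem 3.** *Consider locally sparse networks with veto-free rules, which may vary from node to node. Fix $\beta,r>0$.*

1. *For every $c_0>0$ there is $a_0>0$ with the following property. For each $\varepsilon\in(0,a_0)$ there is $T_0$ such that, for large $N$, all $T_0\le T\le\infty$, and all $c_i\le c_0$ and $r_i\ge r$,*
$$\mu_T\big(\varepsilon\le1-\rho_T\le a_0\big)\le e^{-\beta r\varepsilon N/4}.\tag{9}$$
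2. *Suppose also that $\rho^*$ is bounded away from zero, and take $c_i=c$ and $r_i=r$. There is $a_0>0$ such that, for each $\varepsilon\in(0,a_0)$ and each sufficiently large $T\le\infty$, some bounded sequence of real costs $c=c_N$ gives*
$$\mu_T(\rho_T>1-\varepsilon)\to\tfrac12,\qquad \mu_T(\rho_T<1-a_0)\to\tfrac12 .$$
*If the revenue is changed to $r+h$, with $0<|h|<r/2$ fixed, the first probability tends to $1$ for $h>0$, and the second tends to $1$ for $h<0$.*

*Proof.* Let $H$ be the binary entropy function, in natural units. Choose $\eta\in(0,1/2)$ so small that
$$\beta c_0\eta+KH(\eta/K)\le\beta r/2,$$
and put $a_0=a(\eta)$.

Consider the sets $S$ that leave exactly $n'\le a_0N$ nodes inactive forever. The completion of Lemma 5 lowers $\mathscr E_\infty$ by at least $rn'-c_0(\eta n'+\nu(G))$. By (5), each completed set arises from at most $\exp(Kn'H(\eta/K)+o(N))$ of them. Hence
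$$\sum_{S:\,|V\setminus A(S)|=n'}e^{-\beta\mathscr E_\infty(S)}\le Z_\infty\,e^{-\beta rn'/2+o(N)}.\tag{10}$$

If $S$ leaves $n\le a_0N$ nodes inactive at time $T$, then $n'\le n$ and $\mathscr E_T(S)\ge\mathscr E_\infty(S)+r(n-n')$. Summing (10) over $n'$ gives
$$\sum_{S:\,|V\setminus A_T(S)|=n}e^{-\beta\mathscr E_T(S)}\le Z_\infty\,e^{-\beta rn/2+o(N)}.\tag{11}$$

To compare partition functions, use the map $S\mapsto S^+$ of Lemma 6, with $\zeta<1/2$. Each set has at most $e^{H(\zeta)N}$ preimages, and $\mathscr E_T(S^+)\le\mathscr E_\infty(S)+c_0\zeta N$ for $T\ge T_0$. Thus
$$Z_\infty\le Z_T\,e^{(\beta c_0\zeta+H(\zeta))N}.$$
Choose $\zeta$ with $\beta c_0\zeta+H(\zeta)\le\beta r\varepsilon/8$. Summing (11) over $\varepsilon N\le n\le a_0N$ proves (9).

For the second statement, let $\rho^*\ge\sigma>0$, and choose $c_0$ with $\beta(c_0\sigma/2-r)\ge1$. Apply the first statement with $r/2$ in place of $r$, and decrease $a_0$ so that $a_0\le\sigma/2$.

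At $c=c_0$, comparison with $S=\emptyset$ gives $\mu_T(\rho_0\ge\sigma/2)\le(2/e)^N$. The seeds together with the nodes inactive at time $T$ form a contagious set, so $\rho_0+1-\rho_T\ge\sigma$. Therefore $\mu_T(\rho_T<1-a_0)\to1$.

At $c=-1/(\beta\varepsilon)$, comparison with $S=V$ gives $\mu_T(\rho_0\le1-\varepsilon)\le(2/e)^N$. Therefore $\mu_T(\rho_T>1-\varepsilon)\to1$.

By continuity, some intermediate cost $c_N$ gives $\mu_T(\rho_T>1-\varepsilon)=1/2$. By (9), $\mu_T(\rho_T<1-a_0)\to1/2$ at this cost.

Changing $r$ to $r+h$ multiplies each weight by $e^{\beta hN\rho_T}$. The odds between the two events change by a factor of at least $e^{\beta|h|(a_0-\varepsilon)N}$, in the stated direction. The window between them remains negligible, because $r+h\ge r/2$. ∎

By Lemma 1, both statements hold w.h.p. on configuration models with arbitrary degrees $3\le k_i\le K$, unit weights and arbitrary thresholds $2\le\theta_i\le k_i-1$. In particular, if the threshold models on random regular graphs studied in [3, 4] have a tricritical value of $\beta r$, below which no first-order transition occurs, that value tends to zero as $T\to\infty$.

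## V. Summary and conclusions

On a homogeneous random network, a macroscopic partial cascade can be replicated and superposed into a complete one with asymptotically no more seeds per active node. For cooperative veto-free rules the gain is strict. The optimum then jumps between the two extremes at $r/c\approx\rho^*$ when the time limit is large, and under the assumptions of Theorem 2 the dichotomy is exact. Tuning a uniform cost therefore cannot produce ground states of intermediate size, and problems with an intermediate budget require an explicit constraint on the number of seeds.

The discontinuity at finite temperature has a different origin. On a locally sparse network with veto-free rules, a small inactive region can be removed at a cost, in both seeds and entropy, that is small compared with its revenue.

We have not computed $\rho^*$ or shown that message passing attains it, and our values of $T_0$ do not address a specific time limit such as $T=20$. Natural next questions are the shape of the spread curve below its chord, the number of jumps on heterogeneous networks, and the case of random thresholds that are unknown when the seeds are chosen.

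## Appendix: Proof of Lemma 1

*Local sparsity.* In each ensemble considered, every type has at least $N$ ports. Let $W$ have $h\le N/(2K)$ nodes, and put $q=\lfloor(1+\eta)h\rfloor+1$. If $e(W)\ge q$, there are $q\le Kh$ ports of $W$, no two matched together, whose partners all lie in $W$.

There are at most $2^{Kh}$ choices of these ports. When their partners are exposed in turn, each falls in $W$ with conditional probability at most $2Kh/N$. The expected number of such sets $W$ is at most
$$\binom Nh2^{Kh}\Big(\frac{2Kh}N\Big)^q\le C^h\Big(\frac hN\Big)^{q-h},\qquad C=e\,(4K)^K .$$
We have $q-h\ge(1+\eta h)/2$. Choose $a\le1/(2K)$ with $Ca^{\eta/2}\le1/2$. The sum over $1\le h\le aN$ is then at most $\sum_h2^{-h}\sqrt{h/N}=o(1)$, which proves (2).

For fixed $\ell$ and large $N$, the expected number of cycles of length $\ell$ is at most $(2K^2)^\ell$. At most $N/L$ disjoint cycles are longer than $L$. Hence $\mathbb E\,\nu(G)=o(N)$.

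*Lower bound on $\rho^*$.* Let $h=\lfloor a(1/2)N\rfloor$, and suppose that a contagious set has $m\le h$ nodes. Together with the first $h-m$ nodes to activate, it spans at least $2(h-m)$ edges. By (2) this is at most $3h/2$, so $m\ge h/4$.

*Concentration.* By (1), a switch changes $m_G(n)$ by at most $4$. Expose the $KN/2$ edges one at a time. The completions that follow two possible choices of a partner are in bijection through a single switch. The Doob martingale of $m_G(n)$ therefore has increments at most $4$, as in [19]. Azuma's inequality bounds the probability of a deviation larger than $N^{2/3}$ by $2\exp(-N^{1/3}/(16K))$, and we sum over $n$. ∎
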